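# On the Largest Alphabet for Classifying Independent and Non-Identically Distributed Features from Their Empirical Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shahrivari and Zlatanov classify a vector of $n$ independent, non-identically distributed features by comparing its empirical distribution with the pooled empirical distribution of the $t$ training vectors of each label. We determine how large an alphabet any classifier based on these statistics can handle, when the average feature distributions of the two labels are a fixed total variation distance apart. If $t$ is a power of $n$ with exponent strictly between $0$ and $1/2$, the answer is $\Theta(nt^2\log n)$. For every $t\le\sqrt n$, it is $nt^2$ up to logarithmic factors. We propose a classifier that reaches this size, and prove that beyond it the worst-case error probability of every such classifier is asymptotically at least $1/4$. In contrast, alphabets of size $o(n^{3/2}t)$ can be handled if the features are identically distributed, and also, for $t\ge2$, if they have disjoint supports. Combinations of these two extremes are therefore polynomially harder than either one.

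## I. Introduction

### A. Background

Classification from training sequences was studied by Ziv [2] and Gutman [3] for fixed alphabets, and in [4], [5] for large alphabets with nearly uniform distributions. For arbitrary independent and identically distributed (i.i.d.) features, the limits are known from work on likelihood-free hypothesis testing [6]–[8]. With $n$ test elements, $nt$ training elements per label and a small fixed separation, the largest manageable alphabet has size of order $n^{3/2}t$.

Shahrivari and Zlatanov [1] considered independent but non-identically distributed (i.non-i.d.) elements. Their classifier concatenates the $t$ training vectors of each label and selects the label whose empirical distribution is nearest to that of the test vector in the Minkowski distance of order $r$. We call a classifier *pooled* if it is any function of these empirical distributions.

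### B. Motivation

*1) Lack of a Converse for Large Alphabets:* Corollary 2 of [1] gives vanishing error for alphabets of size $n^m$ when $r>2m$. Its proof treats the $\ell_r$ distance between the average distributions as a constant. When all symbols are rare, this distance tends to zero for every $r>1$, and $r=1$ covers only $m<1/2$. This leaves open how far a better rule could go with the same statistics.

*2) The Effect of Pooling:* Empirical distributions are sufficient statistics for i.i.d. elements, but not for i.non-i.d. elements. The closest earlier result is due to Garg, Pabbaraju, Shiragur and Valiant [9, Theorem 1.6]. With two samples per source, they show that a pooled uniformity test needs a number of sources linear in the alphabet size. The tests in [9], [10] that avoid this barrier keep track of the sources. We know of no earlier bound on the cost of pooling in classification, or when the number of samples per source grows.

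*3) Overlapping and Non-Overlapping Features:* The experiments in [1] use elements with overlapping supports and elements with disjoint supports. It is argued there that good performance on these extremes carries over to their combinations. We ask whether this principle holds for the best pooled classifier.

### C. Contributions

Our results are as follows.

- We propose a pooled classifier and bound its error probability. For $n^\tau\le t\le n^{1/2-\tau}$, with $\tau>0$ fixed, the bound vanishes on alphabets of size $c\,nt^2\ln n$.
- Our main result is a matching converse for all pooled classifiers. Thus the loss relative to the i.i.d. case persists at constant separation and with polynomially many training vectors. It disappears only when $t$ is about $\sqrt n$.
- We show that there is no such loss for non-overlapping features. The hard sources combine $n-o(n)$ i.i.d. elements with $o(n)$ elements whose supports are pairwise disjoint.

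Several ingredients have precedents. Our statistic is of the quadratic type used in [4], [6], normalized by counts as in [11], with an oscillating weight in the spirit of [12]. Hiding rare symbols behind more frequent ones follows [13]. Obtaining a logarithmic factor from polynomial approximation follows [14], [15], and matching the mean profile of pooled samples follows [9]. The new step is to cancel the signal carried by rare symbols against the reduced dispersion that non-identical elements create on much more frequent symbols.

Sec. II formulates the problem. Sec. III presents the classifier, Sec. IV proves the converse, and Sec. V treats the two extreme cases. Sec. VI concludes.

## II. Problem Formulation

There are two equiprobable labels and an alphabet $\mathcal Y$ of size $k$. A feature vector has $n$ independent elements. Element $i$ has an unknown distribution $p_i$ under label 1 and $q_i$ under label 2. We call $(p_i,q_i)_{i\le n}$ the *source*. Fix $\delta\in(0,2)$, and call the source *separated* if

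$$\|\bar P_1-\bar P_2\|_1\ge\delta,\qquad \bar P_1=\frac1n\sum_i p_i,\quad \bar P_2=\frac1n\sum_i q_i .$$

We observe $t$ training vectors per label and one test vector, all independent. Let $Y_a$, $U_a$ and $V_a$ count the occurrences of the symbol $a$ in the test vector, in the training set of label 1, and in the training set of label 2, respectively. A pooled classifier is a possibly randomized function of $(Y_a,U_a,V_a)_{a\in\mathcal Y}$. Denote its error probability by $\mathbb P_e$, and define

$$\mathbb P_e^*(n,t,k)=\inf_{\text{pooled classifiers}}\ \sup_{\text{separated sources}}\mathbb P_e,\qquad K(n,t)=\sup\{k:\mathbb P_e^*(n,t,k)\le 1/10\}.$$

The function $\mathbb P_e^*$ is nondecreasing in $k$. Our goal is to determine $K(n,t)$.

The positive constants $c,C$ may change from line to line. They depend only on $\delta$ and, where it appears, on $\tau$. We write $\mathrm{Poi}(\mu)$ for the Poisson distribution and $\|\cdot\|$ for the $\ell_1$ norm of a measure.

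## III. The Proposed Classifier and Its Performance

### A. The Proposed Classifier

Let $H(u)=(\sin\sqrt u/\sqrt u)^4=\sum_{j\ge0}h_ju^j$. For a parameter $L\ge1$ and integers $j\ge0$, define

$$\psi(j)=\psi_1(j)+\frac1{L(j+1)},\qquad \psi_1(j)=j!\,h_jL^j .$$

Put $\psi(j)=0$ for $j<0$, and let

$$\phi(u,v)=(u-v)\psi(u+v-1),\qquad \chi(u,v)=(u-v)(u+v-1)\psi(u+v-2).$$

The proposed classifier selects label 1 if and only if

$$Z=\sum_{a\in\mathcal Y}\Big[Y_a\phi(U_a,V_a)-\frac1{2t}\chi(U_a,V_a)\Big]>0. \tag{1}$$

### B. Upper Bound on the Error Probability

**Theorem 1.** *There are $c,C>0$ such that the following holds. If $1\le L\le\max\{1,(\ln t)/17\}$, $t\ge CL^3$ and $k\le c\,nt^2L$, then for every separated source the classifier (1) satisfies*

$$\mathbb P_e\le C e^{32L}\,\frac{(k+ntL^2)^2}{n^3t^2}. \tag{2}$$

*Proof.* We may assume $t\ge9$. The expectation of $\psi$ under $\mathrm{Poi}(s)$ is

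$$W(s)=W_1(s)+\frac{1-e^{-s}}{Ls},\qquad W_1(s)=e^{-s}H(Ls)\ge0 .$$

The function $H(u^2)$ is the characteristic function of a sum of four uniform variables on $[-1,1]$. Hence $|h_j|\le16^j/(2j)!$ and $|\psi_1(j)|\le(8L)^j/j!$. Also, $u^{i+1}H^{(i)}(u)$ is bounded on $u\ge0$ for $i=0,1,2$. Therefore

$$\sum_j2^j|\psi_1(j)|\le e^{16L},\qquad |W_1^{(i)}(s)|\le\frac{C}{Ls^{i+1}}\quad(i=0,1,2). \tag{3}$$

For $s\le1/L$ we have $W(s)\ge e^{-1}\sin^41$, and for all $s$ we have $W(s)\ge1/(L(1+s))$. Thus

$$W(s)\le \frac C{Ls},\qquad \frac1{W(s)}\le C+2L^2s. \tag{4}$$

The next lemma bounds the bias caused by non-identical distributions.

**Lemma 1.** *Consider independent Bernoulli variables whose success probabilities sum to $s>0$ and are each at most $s/t$. Let $R$ be their sum after at most two of them are deleted. Then $|\mathbb E\psi(R)-W(s)|\le C/(Lts)$.*

*Proof.* Let $m_1\le2s/t$ be the sum of the deleted probabilities, and let $m_2\le s^2/t$ be the sum of the squares of the others. Put $G(w)=\mathbb E(1-w)^R=\prod_\theta(1-\theta w)$, where $\theta$ runs over the retained probabilities.

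For $w\in[0,1]$, replacing one factor at a time gives

$$|G(w)-e^{-sw}|\le(m_1w+m_2w^2/2)e^{-sw/2}.$$

Since $\mathbb E(R+1)^{-1}=\int_0^1G(w)\,dw$, this expectation is within $16/(ts)$ of $(1-e^{-s})/s$.

To treat $\psi_1$, let $w=1-z$ with $z$ complex and $|z|=1/2$. We claim that

$$G(w)=e^{-sw}(1+m_1w-m_2w^2/2)+O\big(1/(st^2)\big). \tag{5}$$

If $s\le\sqrt t$, then $\ln G(w)+sw=m_1w-m_2w^2/2+O(s^3/t^2)$, which is bounded. Exponentiating gives a remainder $O(e^{-s/2}(1+s)^4/t^2)$, as required. If $s>\sqrt t$, then $|G(w)|\le\prod(1-\theta/2)\le e^{-s/4}$. Both $G(w)$ and the main term are then $O(s^{-5})$, and (5) holds again.

By Cauchy's estimate, the coefficient of $z^j$ in the remainder of (5) is $O(2^j/(st^2))$. Multiplying the coefficients by $\psi_1(j)$ and summing, we obtain

$$\mathbb E\psi_1(R)=W_1(s)-m_1W_1'(s)-\tfrac12m_2W_1''(s)+O\big(e^{16L}/(st^2)\big).$$

The lemma follows from (3) and $Le^{16L}\le Ct$. ∎

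We now compute $\mathbb EZ$. Let $x_a=\mathbb EU_a$, $y_a=\mathbb EV_a$ and $s_a=x_a+y_a$. Then $\sum_as_a=2nt$ and $\sum_a|x_a-y_a|\ge\delta nt$. Symbols with $s_a=0$ can be ignored.

Fix $a$, and index the $2nt$ training elements by $\beta$. Let $\theta_\beta$ be the probability that element $\beta$ equals $a$. Each $p_i$ and $q_i$ is sampled $t$ times, so $\theta_\beta\le s_a/t$. Let $\varepsilon_\beta$ be $1$ for label 1 and $-1$ for label 2. Write $R_\beta$ and $R_{\beta\beta'}$ for $U_a+V_a$ with the indicated elements deleted. Lemma 1 and (4) give

$$\mathbb E\phi(U_a,V_a)=\sum_\beta\varepsilon_\beta\theta_\beta\mathbb E\psi(R_\beta)=(x_a-y_a)W(s_a)+O\Big(\frac1{Lt}\Big),$$

$$\mathbb E\chi(U_a,V_a)=\sum_{\beta\ne\beta'}\varepsilon_\beta\theta_\beta\theta_{\beta'}\mathbb E\psi(R_{\beta\beta'})=(x_a-y_a)s_aW(s_a)+O\Big(\frac{s_a}{Lt}\Big).$$

Since $t\,\mathbb EY_a$ equals $x_a$ under label 1 and $y_a$ under label 2,

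$$t\,\mathbb EZ=\pm\frac12\sum_a(x_a-y_a)^2W(s_a)+O(n/L), \tag{6}$$

with the plus sign under label 1. By the Cauchy–Schwarz inequality and (4), the sum in (6) is at least $\delta^2n^2t^2/(Ck+4ntL^2)$. The hypotheses on $k$ and $t$ make it at least four times the error term. Hence $\mathbb EZ$ has the correct sign, and

$$|\mathbb EZ|\ge\frac{c\,n^2t}{k+ntL^2}. \tag{7}$$

It remains to bound the variance.

**Lemma 2.** *Let $t\ge2$, and let $Z$ have the form (1) with $|\phi|\le M$. Suppose that increasing either argument by one changes $\phi(u,v)$ by at most $M/(1+u+v)$ and $\chi(u,v)$ by at most $M$. Then $\operatorname{Var}Z\le CM^2n$ under each label.*

*Proof.* Given the training data, $Z$ is a constant plus $n$ independent terms bounded by $M$. Its conditional variance is therefore at most $M^2n$.

Let $f$ be its conditional mean, and let $f_\beta$ be the same expression with training element $\beta$ deleted. The Efron–Stein inequality [16, Theorem 3.1] gives $\operatorname{Var}f\le\sum_\beta\mathbb E(f-f_\beta)^2$. If element $\beta$ equals $a$, then

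$$|f-f_\beta|\le\frac Mt\Big(1+\frac{s_a}{1+R_\beta}\Big).$$

Here $R_\beta$ is independent of that element and has mean at least $s_a/2$. Thus

$$\mathbb E(1+R_\beta)^{-2}\le2\int_0^1w\,\mathbb E(1-w)^{R_\beta}dw\le2\int_0^\infty we^{-s_aw/2}dw=8/s_a^2 .$$

Each of the $2nt$ terms is therefore at most $CM^2/t^2$. ∎

The term $1/(L(j+1))$ of $\psi$ contributes $(u-v)/(L(u+v))$ to $\phi$, with $0/0=0$, and $(u-v)\mathbf 1\{u+v\ge2\}/L$ to $\chi$. The other term satisfies $|\psi_1(j)|\le e^{16L}2^{-j}$. Hence Lemma 2 applies with $M=Ce^{16L}$. Chebyshev's inequality and (7) give (2), which proves Theorem 1. ∎

## IV. Lower Bound on the Error Probability

**Theorem 2.** *Let $n\to\infty$ along any sequence, with $1\le t\le n$. Assume one of the following:*

*(i) $t\ge n^\tau$ for a fixed $\tau>0$, and $k/(nt^2\ln n)\to\infty$;*

*(ii) $k/\big(nt(t+\ln^3n)\ln^2n\big)\to\infty$.*

*Then $\liminf\mathbb P_e^*(n,t,k)\ge1/4$.*

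The idea is as follows. We place the separation on rare symbols, which adds about $n^2t^2/k$ to the total variance of the counts $V_a$. An element with its own distribution, spread over symbols of expected count $\lambda$, removes about $\lambda$ from this variance. The counts cannot separate the two effects when $\lambda$ is of order $1/\ln n$. The $n$ elements can therefore cancel the signal once $n^2t^2/k\ll n/\ln n$.

*Proof.* We construct a random separated source for which, under label 1, the law of the counts is almost invariant under exchanging $U$ and $V$. Throughout, $n$ is large. Lemmas 3–5 are proved in the Appendix.

**Step 1: Parameters.** Put $\ell=\ln n$, $N=nt$ and $T=t\lceil\ell^3/t\rceil$. Then $\ell^3\le T\le t+\ell^3\le 2n$, and $T=t$ in case (i).

In case (i), fix an integer $J\ge2$ with $J\tau>2$ and put $\eta=\eta'=c_0$. In case (ii), put $J=2$, $\eta=c_0/\ell$ and $\eta'=0$. The constant $c_0\in(0,1)$ is chosen in Lemma 4. Fix $\alpha\in(0,1)$ with $2(1-\alpha)^2>\delta$, and define

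$$A=\min\Big\{\ell,\frac{k\eta}{NT\ell}\Big\}\to\infty,\qquad \lambda_0=\frac{\eta}{AT\ell},\qquad \Lambda_0=\frac{(1-\alpha)N}{\lambda_0}\le(1-\alpha)k .$$

Let $\Xi$ be a random variable such that $\lambda_0+\Xi$ equals $\lambda_0/\alpha$ with probability $\alpha$, and $0$ otherwise. Then $\mathbb E\Xi=0$ and $\mathbb E|\Xi|=2(1-\alpha)\lambda_0$. Taylor's formula with integral remainder gives a random variable $\zeta\in[-\lambda_0,\lambda_0/\alpha]$ such that, for all smooth $f$,

$$\Lambda_0\mathbb Ef(\Xi)=\Lambda_0f(0)+\kappa\,\mathbb Ef''(\zeta),\qquad \kappa=\tfrac12\Lambda_0\mathbb E\Xi^2\le CN\lambda_0. \tag{8}$$

For $\lambda\ge\lambda_0$, define the following measures on the set $\mathbb N^3$ of count triples:

$$\pi_{\lambda,\xi}=\mathrm{Poi}(\lambda/t)\otimes\mathrm{Poi}(\lambda)\otimes\mathrm{Poi}(\lambda+\xi),\qquad Q(\lambda)=\mathbb E\big[\partial_\xi^2\pi_{\lambda,\xi}\big|_{\xi=\zeta}\big].$$

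Differentiating a Poisson law in its mean takes a first difference. Hence $\|\partial_\xi^i\pi_{\lambda,\xi}\|\le2^i$ for $\xi\ge-\lambda$.

**Lemma 3.** *There are $D=O(\ell)$ levels $\lambda_1,\dots,\lambda_D\le2\ell$ and real weights $\omega_j$ such that $cj^2/\ell\le\lambda_j\le Cj^2/\ell$, $|\omega_j|\le Cj^{-4}$, and*

$$\Big\|Q(\lambda_0)-\sum_{j=1}^D\omega_jQ(\lambda_j)\Big\|\le Cn^{-4}.$$

For $1\le j\le D$, set

$$B_j=\frac{8T}{\lambda_j},\qquad \rho_j=\frac{\lambda_j}{\sqrt T},\qquad \Lambda_j=\frac{N}{\sqrt A\,j^4\lambda_j},\qquad n_j=\Big\lceil\frac{\kappa|\omega_j|}{8\eta\lambda_j}\Big\rceil .$$

Since $B_j\rho_j^2=8\lambda_j$, we can choose $\sigma_j\in[-1,1]$ with

$$n_jB_j\sigma_j\eta\rho_j^2=-\kappa\omega_j. \tag{9}$$

The rounding in $n_j$ is harmless because $N/(ATD^6)\to\infty$. We obtain

$$n_j\le\frac{CN}{ATj^6},\qquad \frac{n_jB_j}{\Lambda_j}\le\frac{C}{\sqrt A\,j^2},\qquad \max_j\frac{B_j}{\Lambda_j}\to0. \tag{10}$$

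Finally, define a linear functional on functions of $\xi$ by

$$\mathcal D_jf=f(0)+\sigma_j\eta\rho_j^2\,\mathbb Ef''(\zeta)+\eta'\rho_j^{2J}f^{(2J)}(0). \tag{11}$$

The last term will serve only to keep a density nonnegative.

**Step 2: A Poisson model.** We generate symbols $a$ with intensities $(x_a,y'_a)$, making the following choices independently.

- There are $\mathrm{Poi}(\Lambda_0)$ *rare* symbols. Their intensities are $(\lambda_0,\lambda_0+\Xi_a)$, where the $\Xi_a$ are independent copies of $\Xi$.
- At each level $j\ge1$, there are $\mathrm{Poi}(\Lambda_j)$ *plain* symbols with intensities $(\lambda_j,\lambda_j)$.
- At each level $j\ge1$, there are $n_j$ *blocks*. A block draws a pair $(b,S)$ as in Lemma 4 below, and consists of $b$ symbols with intensities $(\lambda_j,\lambda_j-S/b)$. Under label 2, it also has $T/t$ *private* elements, each uniformly distributed on the block.

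Given these parameters, draw independent counts $Y_a\sim\mathrm{Poi}(x_a/t)$, $U_a\sim\mathrm{Poi}(x_a)$ and $V'_a\sim\mathrm{Poi}(y'_a)$. Obtain $V$ by adding to $V'$ the $T$ training samples of the private elements of each block.

The *profile* $F$ of a collection of symbols records how many of them have each triple $(Y_a,U_a,V_a)$. Let $|F|$ be the number of symbols. For a summable complex measure $h$ on $\mathbb N^3$, define

$$\Pi(h)(F)=e^{-h(\mathbb N^3)}\prod_z\frac{h(z)^{F(z)}}{F(z)!}.$$

For $h\ge0$, this is the law of a Poisson process with intensity $h$. In general it is a convolution exponential, so

$$\Pi(h+h')=\Pi(h)*\Pi(h'),\qquad \|\Pi(h)-\Pi(0)\|\le e^{2\|h\|}-1. \tag{12}$$

**Lemma 4.** *For a sufficiently small $c_0$, the law of $(b,S)$ at level $j$ can be chosen with the following properties. The size $b$ is $\mathrm{Poi}(B_j)$ conditioned on $[B_j/2,2B_j]$. Moreover, $0\le S\le b\lambda_j$, $|\mathbb ES-T|\le n^{-5}$ and $\mathbb E(S-T)^2\le CT$. The law $\mathcal B_j$ of the profile of the block satisfies*

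$$\sum_F(1+|F|)\,\big|\mathcal B_j(F)-\mathcal D_j\Pi(B_j\pi_{\lambda_j,\xi})(F)\big|\le n^{-5}. \tag{13}$$

Let $\beta_j$ be the mean profile under $\mathcal B_j$. By (13),

$$\|\beta_j-B_j\mathcal D_j\pi_{\lambda_j,\xi}\|\le n^{-5}. \tag{14}$$

The symbols within a block are dependent, but the plain symbols hide this dependence.

**Lemma 5.** $\big\|\Pi(\Lambda_j\pi_{\lambda_j,0})*(\mathcal B_j-\Pi(\beta_j))\big\|\le C(B_j/\Lambda_j+n^{-5})$.

**Step 3: Cancellation.** The law of the whole profile is the convolution of $\Pi(\Lambda_0\mathbb E\pi_{\lambda_0,\Xi})$ with all the measures $\Pi(\Lambda_j\pi_{\lambda_j,0})*\mathcal B_j^{*n_j}$. Replace the factors $\mathcal B_j$ by $\Pi(\beta_j)$ one at a time. Convolution with a probability measure does not increase the norm, so Lemma 5 and (10) bound the total change by $O(A^{-1/2})$. The resulting law is $\Pi(\nu_1)$, where

$$\nu_1=\Lambda_0\mathbb E\pi_{\lambda_0,\Xi}+\sum_{j\ge1}(\Lambda_j\pi_{\lambda_j,0}+n_j\beta_j).$$

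Compare this intensity with

$$\nu_0=\Lambda_0\pi_{\lambda_0,0}+\sum_{j\ge1}(\Lambda_j+n_jB_j)\pi_{\lambda_j,0},$$

which is invariant under exchanging the last two coordinates. By (8), (9), (11) and (14),

$$\|\nu_1-\nu_0\|\le\kappa\Big\|Q(\lambda_0)-\sum_j\omega_jQ(\lambda_j)\Big\|+\eta'\sum_jn_jB_j(2\rho_j)^{2J}+n^{-4}.$$

The first term vanishes by Lemma 3, since $\kappa\le Cn^2$. The second is zero in case (ii). In case (i), it is at most $CN\ell(\ell^2n^{-\tau})^J=o(1)$. By (12), the law of the profile in the Poisson model is within $o(1)$ of $\Pi(\nu_0)$.

**Step 4: Vectors of fixed length.** Put

$$N'=N-T\sum_jn_j,\qquad d_1=N-\sum_ax_a,\qquad d_2=N'-\sum_ay'_a,\qquad \bar d=\mathbb Ed_1 .$$

By (10), $N'=(1-o(1))N$ and $\bar d=(\alpha-o(1))N$. Furthermore,

$$\operatorname{Var}d_1\le\Lambda_0\lambda_0^2+C\sum_{j\ge1}\Lambda_j\lambda_j^2=o(N).$$

The difference $d_1-d_2=\sum_{\rm rare}\Xi_a+\sum_{\rm blocks}(T-S)$ has second moment at most $2\kappa+CT\sum_jn_j+o(1)=o(N)$. The expected number of non-rare symbols is $O(N\ell)=o(k)$. Also, $N^{-1}\sum_{\rm rare}|\Xi_a|\to2(1-\alpha)^2$ in probability.

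Hence, for some $\epsilon_n\to0$, the following event $\mathcal G$ has probability $1-o(1)$: there are fewer than $k$ symbols, $\sum_{\rm rare}|\Xi_a|\ge\delta N$, and $|d_i-\bar d|\le\epsilon_n\sqrt N$ for $i=1,2$.

On $\mathcal G$, add one *filler* symbol and define a source as follows.

- Under label 1, each of the $n$ elements equals $a$ with probability $x_a/N$, and the filler with probability $d_1/N$.
- Under label 2, each of the $N'/t$ non-private elements equals $a$ with probability $y'_a/N'$, and the filler with probability $d_2/N'$. The private elements are as in Step 2.

This source is separated, because $|\bar P_1(a)-\bar P_2(a)|=|\Xi_a|/N$ for every rare symbol $a$.

Let the test vector have label 1, and write $|Y|,|U|,|V|$ for the total counts excluding the filler. A multinomial vector is a Poisson vector conditioned on its sum. Given the parameters, the true law of the non-filler counts therefore has the following density with respect to the Poisson model:

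$$\Gamma=\frac{\mathrm{Poi}(d_1/t)(n-|Y|)}{\mathrm{Poi}(n)(n)}\cdot\frac{\mathrm{Poi}(d_1)(N-|U|)}{\mathrm{Poi}(N)(N)}\cdot\frac{\mathrm{Poi}(d_2)(N-|V|)}{\mathrm{Poi}(N')(N')}.$$

Let $\bar\Gamma$ be the same expression with $d_1,d_2$ replaced by $\bar d$, and $N'$ replaced by $N$. The local limit theorem states that

$$\sqrt{2\pi\mu}\,\mathrm{Poi}(\mu)(v)=e^{-(v-\mu)^2/(2\mu)}+o(1)$$

as $\mu\to\infty$, uniformly over integers $v$. It follows that $\bar\Gamma\le C$, and that $\Gamma-\bar\Gamma\to0$ uniformly on $\mathcal G$.

Draw the source conditionally on $\mathcal G$. Since $\bar\Gamma$ is a bounded function of the profile alone, Step 3 shows that the true law of the profile is within $o(1)$ of $\bar\Gamma\,\Pi(\nu_0)$. This measure is invariant under exchanging $U$ and $V$.

**Step 5: The error probability.** Map the symbols, including the filler, into $\mathcal Y$ by a uniformly random injection. Call the resulting random source $\Theta$.

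The classifier's input can be generated from the profile. One appends the triple $(n-|Y|,N-|U|,N-|V|)$, pads with zero triples, and orders the $k$ triples at random. This operation commutes with exchanging $U$ and $V$.

Let $\Theta'$ be $\Theta$ with its two labels exchanged. The input under $\Theta'$ and label 2 is distributed as the input under $\Theta$ and label 1, with $U$ and $V$ exchanged. By Step 4, these two input laws are within $o(1)$ of each other. The error probabilities of any pooled classifier in the two situations thus sum to at least $1-o(1)$. Each label has probability $1/2$, so

$$\mathbb E\,\mathbb P_e(\Theta)+\mathbb E\,\mathbb P_e(\Theta')\ge\tfrac12-o(1).$$

Some separated source therefore has $\mathbb P_e\ge1/4-o(1)$, which proves Theorem 2. ∎

The two theorems determine the largest manageable alphabet.

**Corollary 1.** *Fix $\tau\in(0,1/4]$. For all sufficiently large $n$:*

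*(a) if $n^\tau\le t\le n^{1/2-\tau}$, then $c\,nt^2\ln n\le K(n,t)\le Cnt^2\ln n$;*

*(b) if $1\le t\le\sqrt n$, then $c\,nt^2\le K(n,t)\le Cnt^2\ln^5n$;*

*(c) if $t\ge\sqrt n$ and $\delta\le1/4$, then $c\,n^{3/2}t\le K(n,t)\le Cn^{3/2}t$.*

*Proof.* If the upper bound in (a) or (b) failed for every $C$, we would obtain a sequence contradicting Theorem 2.

The upper bound in (c) is the known i.i.d. converse [6], [8, Theorem 1 and Sec. 5]. It states that, for $\delta\le1/4$, an error probability of at most $1/3$ under each label for all separated i.i.d. sources requires $k^2\le Cn^3t^2$.

For the lower bound in (a), apply Theorem 1 with $L=(\tau\ln n)/32$. This gives $\mathbb P_e\le Cn^{-\tau}\ln^2n$. For (b) and (c), take $L=1$ when $t$ exceeds the constant in Theorem 1.

For smaller $t$, use the classifier of [1] with $r=1$. Each empirical distribution has expected $\ell_1$ error at most $\sqrt{k/n}$. The triangle and Markov inequalities then give $\mathbb P_e\le4\delta^{-1}\sqrt{k/n}$, which suffices for bounded $t$. ∎

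## V. The I.I.D. Case and the Non-Overlapping Case

Call a source *non-overlapping* if, under each label, its elements have pairwise disjoint supports. The i.i.d. part of the next result recovers the rate of [6], [7], and is included for comparison.

**Proposition 1.** *Let $t\ge2$, $n\to\infty$ and $k=o(n^{3/2}t)$. There is a pooled classifier with $\mathbb P_e\to0$ uniformly over separated i.i.d. sources. There is also one with $\mathbb P_e\to0$ uniformly over separated non-overlapping sources.*

*Proof.* For an i.i.d. source, $\theta_\beta\le s_a/(nt)$. With $L=1$, Lemma 1 applies with $nt$ in place of $t$, and the error term in (6) becomes $O(1)$. Thus (7) and (2) hold for large $n$.

For a non-overlapping source, $U_a$ and $V_a$ are binomial with $t$ trials. Let $\phi_0(u,v)=(u-v)/(u+v)$, with $0/0=0$. On $\{0,\dots,t\}^2$, define

$$(D_1f)(u,v)=(1-u/t)f(u,v)+(u/t)f(u-1,v),$$

and let $D_2$ act in the same way on $v$. These operators delete one trial at random. Use the rule (1) with

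$$\phi=D_1D_2\phi_0,\qquad \chi(u,v)=u\,(D_2\phi_0)(u-1,v)+v\,(D_1\phi_0)(u,v-1).$$

Let $\Phi_a$ be the mean of $\phi_0$ when both binomials have $t-1$ trials. Then $\mathbb E\phi(U_a,V_a)=\Phi_a$ and $\mathbb E\chi(U_a,V_a)=s_a\Phi_a$. Writing $1/(u+v)=\int_0^1(1-w)^{u+v-1}dw$, we obtain

$$\Phi_a=\frac{t-1}t(x_a-y_a)\int_0^1\big[(1-wx_a/t)(1-wy_a/t)\big]^{t-2}dw .$$

The integral equals $\mathbb E(1+R)^{-1}$ for a count $R$ of mean at most $s_a$, so it is at least $1/(1+s_a)$. Hence $\mathbb EZ$ has the correct sign, and

$$t\,|\mathbb EZ|\ge\frac14\sum_a\frac{(x_a-y_a)^2}{1+s_a}\ge\frac{\delta^2n^2t^2}{4(k+2nt)}.$$

Moreover, $\phi=\phi_0+O(1/(1+u+v))$ and $\chi=u-v+O(1)$. Lemma 2 gives $\operatorname{Var}Z=O(n)$, and Chebyshev's inequality completes the proof. ∎

For example, take $t=n^{1/4}$. Each extreme case admits alphabets of size $o(n^{7/4})$, whereas $K(n,t)=\Theta(n^{3/2}\ln n)$. In the sources responsible for this gap, one label is i.i.d., and the other is i.i.d. apart from $o(n)$ elements with pairwise disjoint supports.

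## VI. Conclusion

For $n^\tau\le t\le n^{1/2-\tau}$, classification of i.non-i.d. feature vectors from pooled empirical distributions is possible up to alphabets of size $\Theta(nt^2\log n)$ and no further. This limit applies to every choice of distance or decision rule in the method of [1], and it is polynomially below the i.i.d. limit. For the remaining $t\le\sqrt n$, our bounds differ by a factor of at most $O(\log^5n)$, which we have not closed. The converse concerns pooled classifiers only, and makes no claim about classifiers that retain the positions of the elements.

## Appendix

### A. Proof of Lemma 3

Let $m=\lceil24\ell\rceil$, $D=3m$, $w_j=\ell\sin^2(\pi j/(2D))$ and $\lambda_j=\lambda_0+w_j$. The bounds on $\lambda_j$ follow from $j/D\le\sin(\pi j/(2D))\le\pi j/(2D)$.

Every cosine polynomial $f$ of degree less than $D$ satisfies $\sum_{j=0}^{2D-1}(-1)^jf(\pi j/D)=0$. For a polynomial $P$ of degree at most $m$, apply this identity to

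$$f(\theta)=P\big(\ell\sin^2(\theta/2)\big)\,\mathcal K(\theta),\qquad \mathcal K(\theta)=\Big(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\Big)^4,$$

which has degree at most $3m-2$. We obtain $P(0)=\sum_{j=1}^D\omega_jP(w_j)$, where $\omega_j=2(-1)^{j+1}\mathcal K(\pi j/D)$, halved for $j=D$. In particular, $|\omega_j|\le2(3/j)^4$.

Now $Q(\lambda_0+w)=Q(\lambda_0)*\pi_{w,0}$ and $\|Q(\lambda_0)\|\le4$. Also, $\pi_{w,0}=\sum_iw^iG^{*i}/i!$ for a signed measure $G$ with $\|G\|\le6$. On $[0,\ell]$, the function $w\mapsto Q(\lambda_0+w)$ therefore differs in norm from its Taylor polynomial of degree $m$ by at most

$$4\sum_{i>m}\frac{(6\ell)^i}{i!}\le4\cdot2^{-m}e^{12\ell}\le4n^{-4}.$$

Since $\sum_j|\omega_j|\le C$, the lemma follows. ∎

### B. Proof of Lemma 4

We drop the index $j$. Fix an integer $b\in[B/2,2B]$ and put $\mu=b\lambda$. Then

$$4T\le\mu\le16T,\qquad 4\sqrt T\le b\rho\le16\sqrt T,\qquad |b\zeta|\le C/A\le1 .$$

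Let $\gamma=\gamma_T$ be the density of the $T$-th arrival time of a unit-rate Poisson process, extended by zero to the negative axis. Conditioning on this arrival gives, for integers $v\ge T$,

$$\mathrm{Poi}(\mu+b\xi)(v)=\int_0^\infty\gamma(\mu+b\xi-w)\,\mathrm{Poi}(w)(v-T)\,dw .$$

Applying $\mathcal D$, we obtain

$$\mathcal D\,\mathrm{Poi}(\mu+b\xi)(v)=\int_{-\infty}^\mu g(s)\,\mathrm{Poi}(\mu-s)(v-T)\,ds, \tag{15}$$

where

$$g(s)=\gamma(s)+\sigma\eta(b\rho)^2\,\mathbb E\gamma''(s+b\zeta)+\eta'(b\rho)^{2J}\gamma^{(2J)}(s).$$

On $\{v<T\}$, the left side of (15) has total absolute mass at most $CT^Je^{-cT}\le n^{-10}$.

*Moments and tails of $g$.* Integration by parts gives

$$\int g=1,\qquad \int(s-T)g=0,\qquad \int(s-T)^2g=T+2\sigma\eta(b\rho)^2\le CT .$$

Since $\gamma_T'=\gamma_{T-1}-\gamma_T$, we have $|\gamma^{(i)}|\le2^i\sum_{h\le i}\gamma_{T-h}$. Let $I=\{s:|s-T|\le C_1\sqrt{T\ell}\}$. Because $\ell^3\le T\le2n$, the Chernoff bound for gamma variables gives

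$$\int_{I^c}\big(1+(s-T)^2\big)|g(s)|\,ds\le n^{-10} \tag{16}$$

for a constant $C_1$ depending only on $J$. For large $n$, $I\subset[T/2+1,2T-1]$.

*Positivity of $g$ on $I$.* Put $u=\sqrt T(\ln\gamma)'(s)=\sqrt T(T-1-s)/s$. On $[T/2,2T]$, the quantity $T^{i/2}(\ln\gamma)^{(i)}$ is bounded for each fixed $i\ge2$. The chain rule therefore gives

$$T^{i/2}\gamma^{(i)}(s)/\gamma(s)=u^i+O(1+|u|^{i-2}).$$

A shift of $s$ by at most one changes $\ln\gamma$ and $u$ by $O(1)$. Hence, on $I$,

$$g/\gamma\ge1-C\eta(1+u^2)+\eta'\big(u^{2J}-C(1+u^{2J-2})\big),$$

with $C$ independent of $c_0$. In case (i), the right side is $1$ plus $c_0$ times a fixed polynomial that is bounded below. In case (ii), we have $\eta'=0$, $\eta=c_0/\ell$ and $u^2\le C\ell$ on $I$. In both cases, a small $c_0$ makes $g\ge0$ on $I$.

*The block.* Given $b$, let $S$ have density proportional to $g\mathbf 1_I$. The stated properties of $S$ follow from the moments of $g$ and (16).

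The total $V$-count of the block is $T+\mathrm{Poi}(\mu-S)$. By (15) and (16), its law is within $Cn^{-10}$ of $\mathcal D\,\mathrm{Poi}(\mu+b\xi)$. Given this total, the samples fall independently and uniformly on the $b$ symbols, exactly as under $\pi_{\lambda,\xi}^{\otimes b}$. Thus the law of the $b$ triples is within $Cn^{-10}$ of $\mathcal D\pi_{\lambda,\xi}^{\otimes b}$.

Finally, $\Pi(B\pi_{\lambda,\xi})$ is the law of the profile under $\pi_{\lambda,\xi}^{\otimes b}$ when $b\sim\mathrm{Poi}(B)$. We have $4\ell^2\le B\le Cn\ell$, so this $b$ leaves $[B/2,2B]$ with probability at most $2e^{-c\ell^2}$. For every $b$, $\|\mathcal D\pi_{\lambda,\xi}^{\otimes b}\|\le C(1+b\rho)^{2J}$. By the Cauchy–Schwarz inequality, conditioning $b$ on this interval contributes $o(n^{-5})$ to the left side of (13). The values inside the interval contribute $O(Bn^{-10})$. This proves (13). ∎

### C. Proof of Lemma 5

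We again drop the index $j$. Put $\nu=(\Lambda+B)\pi_{\lambda,0}$. For a complex measure $h$ of total mass zero, define

$$\|h\|_\nu^2=\sum_z\frac{|h(z)|^2}{\nu(z)},\qquad \mathcal E_h(F)=\prod_z\Big(1+\frac{h(z)}{\nu(z)}\Big)^{F(z)},\qquad \mathcal L_h(F)=\sum_z\frac{h(z)F(z)}{\nu(z)} .$$

Then $\Pi(\nu+h)=\mathcal E_h\Pi(\nu)$. Under $\Pi(\nu)$, the $F(z)$ are independent Poisson variables, and so

$$\mathbb E\mathcal E_h=1,\quad \mathbb E\mathcal L_h=0,\quad \mathbb E|\mathcal E_h|^2=e^{\|h\|_\nu^2},\quad \mathbb E\,\mathcal E_h\overline{\mathcal L_h}=\mathbb E|\mathcal L_h|^2=\|h\|_\nu^2 .$$

For $\|h\|_\nu\le1$, it follows that

$$\|\Pi(\nu+h)-(1+\mathcal L_h)\Pi(\nu)\|\le\big(e^{\|h\|_\nu^2}-1-\|h\|_\nu^2\big)^{1/2}\le\|h\|_\nu^2. \tag{17}$$

Since $|\zeta|\le\rho/2$, Cauchy's integral formula gives $\mathcal Df=f(0)+\int f\,d\mathfrak m$ for entire $f$. Here $\mathfrak m$ is a complex measure on the circle $|\xi|=\rho$, with total mass zero and total variation at most $C$.

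Let $h_\xi=B(\pi_{\lambda,\xi}-\pi_{\lambda,0})$, extended analytically in $\xi$. On that circle,

$$\|h_\xi\|_\nu^2=\frac{B^2}{\Lambda+B}\big(e^{\rho^2/\lambda}-1\big)\le\frac{2B^2\lambda}{\Lambda T}=\frac{16B}{\Lambda}.$$

Consequently, $\bar h=\mathcal Dh_\xi=\int h_\xi\,d\mathfrak m$ satisfies $\|\bar h\|_\nu^2\le CB/\Lambda$. Both bounds tend to zero by (10).

Apply (17) to $h_\xi$ and to $\bar h$. Since $\mathcal L_h$ is linear in $h$, both $\mathcal D\Pi(\nu+h_\xi)$ and $\Pi(\nu+\bar h)$ are within $CB/\Lambda$ of $(1+\mathcal L_{\bar h})\Pi(\nu)$.

By (12) and (13), the first of these measures is within $n^{-5}$ of $\Pi(\Lambda\pi_{\lambda,0})*\mathcal B$. By (12) and (14), the second is within $Cn^{-5}$ of $\Pi(\Lambda\pi_{\lambda,0})*\Pi(\beta)$. The triangle inequality completes the proof. ∎
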